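\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\dt}{{\Delta t}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\OP}{\mathrm{O}_{\mathbb{P}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Var}{\operatorname{Var}}

\title{Sinai localization and the computation of mobilities\\ by Langevin splitting schemes in random channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

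\begin{document}
\maketitle

\begin{abstract}
We study splitting schemes for Langevin dynamics in a channel with one unbounded direction. The potential is smooth, bounded, and built from independent pieces with a common mirror-symmetric law. The exact mobility of such a medium is positive. We prove that, at a fixed small timestep, the discretized particle travels only a distance of order $(\log n)^2$ in $n$ steps, with the limit law of Sinai's walk, as soon as the scheme has a nonzero mean velocity in one periodic arrangement of the pieces. For BAOAB and three related second order schemes in dimension one, this happens for all small timesteps, under an explicit condition on the medium and outside a discrete set of frictions. Under the same conditions, the mobility computed in a periodic cell of length $L$ has error $\OO(\dt^2+L\dt^4)$ in probability while $L\dt^4\leq1$, has an explicit random limit when $L\dt^4$ tends to a positive constant, and is exponentially small in $\dt^2\sqrt L$ beyond that scale. For every splitting scheme, of any order, and every small timestep, there are arbitrarily weak media in which localization occurs.

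\smallskip
\noindent\emph{Keywords:} Langevin dynamics; splitting schemes; transport coefficients; invariant measure; random media; Sinai diffusion.
\end{abstract}

\section{Introduction}

Transport coefficients describe macroscopic samples, but they are computed in finite cells with a finite timestep. Consider Langevin dynamics with unit masses and temperature, friction $\gamma>0$ and a constant force of strength $\eta$ in the first direction:
\begin{equation}\label{eq:Langevin}
\mathrm{d}q_t=p_t\dd t,\qquad
\mathrm{d}p_t=\big(-\nabla V(q_t)+\eta e_1\big)\dd t-\gamma p_t\dd t+\sqrt{2\gamma}\dd\mathcal{W}_t .
\end{equation}
The mobility $\nu_L$ of a periodic cell of length $L$ is the derivative of the mean velocity at $\eta=0$. Leimkuhler, Matthews \& Stoltz (2016), cited below as LMS, proved that second order splitting schemes reproduce both canonical averages and the mobility up to errors of order $\dt^2$. Their constants depend on the cell. In practice the timestep is chosen from the stiffness of the potential and is kept fixed when the cell is enlarged. The freedom to do so is one of the reasons given in LMS for omitting a Metropolis correction. It is therefore important to know whether the computed mobility remains accurate in large cells.

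Bounds on the bias of static averages with a good dependence on the dimension are now available under convexity or functional inequalities combined with weak or sparse interactions (see Camrud \emph{et al.}, 2023; Chen \emph{et al.}, 2026). For transport coefficients of Langevin dynamics, the timestep error estimates known to us concern a fixed cell (see the review by Blassel \emph{et al.}, 2026).

We answer the question for a disordered medium with one unbounded direction, which is the simplest model of motion along a heterogeneous pore or filament. Large cells are unavoidable here because the disorder has to be averaged. The exact dynamics in a bounded stationary potential is diffusive (Papanicolaou \& Varadhan, 1985). We show that its discretization need not be, however small the timestep.

The starting point is a remark in Section~3.3 of LMS: at $\eta=0$, the mean momentum under the invariant measure of a scheme is in general not zero. In a fixed cell this is a small offset, which disappears when the derivative in $\eta$ is taken. In a disordered medium, each piece acts as a weak pump of strength $\dt^2$ and of random sign. The pumps add up to a \emph{numerical potential} $W$, which behaves like a random walk with steps of order $\dt^2$. Over a distance $L$ it creates barriers of height $\dt^2\sqrt L$, although $V$ is bounded.

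Motion in a random walk potential was analysed by Sinai (1982), Kesten (1986) and Brox (1986). Seignourel (2000) treated the weak disorder limit, and Bolthausen \& Goldsheid (2008) treated walks on strips. In these works the random bias is part of the model. It has been argued in the physics literature that driven particles turn bounded disorder into such a bias, for molecular motors by Kafri \emph{et al.} (2004) and for active particles by Ben Dor \emph{et al.} (2019). Sivak \emph{et al.} (2013) proposed to view a Langevin integrator as a driven system. To our knowledge, localization caused by time discretization has not been identified before.

\subsection*{Summary of the results and organization of the paper}

Section~\ref{sec:line} deals with the infinite channel and Section~\ref{sec:cell} with periodic cells. All proofs are given in Section~\ref{sec:proofs}. Throughout, the medium satisfies Assumption~1 below, the friction is fixed and the timestep is small. Our contributions are the following.
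\begin{itemize}
\item If a splitting scheme has a nonzero mean velocity in one periodic arrangement of the medium, it obeys Sinai's limit theorem in the random medium, and its diffusion coefficient is zero (Theorem~\ref{thm:Sinai}).
\item In dimension one, we verify this hypothesis for BAOAB, ABOBA, OBABO and OABAO, for all frictions outside a discrete set, when $\int V'(V'')^2\neq0$ for some periodic arrangement (Proposition~\ref{prop:second}). We also show that every splitting scheme satisfies it in some weak media (Proposition~\ref{prop:all}).
\item Under a nondegeneracy condition, implied by that of Proposition~\ref{prop:second}, we determine the mobility and the macroscopic profile of the invariant measure in every joint limit $\dt\to0$, $L\to\infty$ (Theorem~\ref{thm:cell}). For the four schemes above, the computation is then consistent if and only if $\dt=\oo(L^{-1/4})$.
\end{itemize}

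A truncated expansion in powers of $\dt$ cannot give the results at fixed timestep, since an uncontrolled drift of any order would dominate $W$ at large distances. We instead reduce the scheme to a Markov chain on $\ZZ$, with estimates uniform in $\dt$, and factorize the generator of this chain exactly (Lemma~\ref{lem:factor}). The factorization defines $W$ and yields closed formulas for the velocity and the invariant measure. It relies on there being a single unbounded direction, and we make no claim about media that extend in several directions.

\section{Equilibrium dynamics in an infinite channel}\label{sec:line}

\subsection{The medium and the numerical schemes}

Positions are $q=(x,q_\perp)\in\RR\times\TT^{d-1}$ with $d\geq1$, and momenta are $p\in\RR^d$. The compact variable $q_\perp$ represents transverse or internal degrees of freedom. We write $z=(q,p)$ and $\mu(\mathrm{d}z)=\e^{-V(q)-|p|^2/2}\dd z$.

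\medskip
\noindent{\sc Assumption 1:} The potential is $V(q)=\sum_{j\in\ZZ}V_j(x-j,q_\perp)$. The pieces $V_j$ are independent and identically distributed smooth functions, supported in a fixed compact set, with a deterministic bound on each derivative. Their law is invariant under $x\mapsto-x$.
\medskip

An \emph{arrangement} is a potential obtained by choosing each $V_j$ in the support of this law, for the $C^\infty$ topology. The \emph{periodic cell of length $L\in\mathbb N$} is the arrangement obtained by repeating $V_1,\dots,V_L$.

The generator of \eqref{eq:Langevin} is $\cL=A+B+\gamma C$, with
\[
A=p\cdot\nabla_q,\qquad B=(-\nabla V+\eta e_1)\cdot\nabla_p,\qquad C=-p\cdot\nabla_p+\Delta_p .
\]
A \emph{splitting scheme} is a Markov chain $(q^n,p^n)$ whose evolution operator is a finite product
\[
P_\dt=\prod_l \e^{a_l\dt A}\,\e^{b_l\dt B}\,\e^{c_l\gamma\dt C},\qquad \sum_l a_l=\sum_l b_l=\sum_l c_l=1,\quad c_l\geq0 .
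\]
The real coefficients $a_l,b_l$ may be negative. The scheme has \emph{order} $\alpha\geq1$ if the Taylor expansions of $P_\dt$ and $\e^{\dt\cL}$ agree up to and including $\dt^\alpha$. The Strang splittings denoted in LMS by $P_\dt^{B,A,\gamma C,A,B}$, $P_\dt^{A,B,\gamma C,B,A}$, $P_\dt^{\gamma C,B,A,B,\gamma C}$ and $P_\dt^{\gamma C,A,B,A,\gamma C}$ have order $2$. We call them BAOAB, ABOBA, OBABO and OABAO.

All results hold for $\dt\leq\dt^*$. The threshold $\dt^*>0$ depends only on the scheme, on $\gamma$ and $d$, and on bounds for $V$ and finitely many of its derivatives.

\subsection{The strength of the numerical disorder}

In a periodic arrangement the mean velocity
\[
v_\dt(\eta)=\lim_{n\to\infty}\frac{x^n}{n\dt}
\]
exists almost surely and does not depend on the initial condition. We call $v_\dt=v_\dt(0)$ the \emph{spurious velocity}. Its counterpart for the exact dynamics is zero. A subscript $L$ refers to the periodic cell of length $L$.

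\begin{proposition}\label{prop:sigma}
Consider a splitting scheme of order $\alpha$, under Assumption~1.
\begin{enumerate}
\item[(i)] The exact mobilities $\nu_L$ converge almost surely to a constant $\nu\in(0,\infty)$.
\item[(ii)] The limit $v^{(\alpha)}=\lim_{\dt\to0}\dt^{-\alpha}v_\dt$ exists for every periodic arrangement, and so does
\[
\sigma^2=\lim_{L\to\infty}L\,\EE\Big[\big(v^{(\alpha)}_L/\nu_L\big)^2\Big]<\infty .
\]
\item[(iii)] One has $\sigma>0$ if and only if $v^{(\alpha)}\neq0$ for at least one periodic arrangement.
\end{enumerate}
\end{proposition}

\subsection{Localization at fixed timestep}

Let $\sB$ be a two-sided standard Brownian motion. Almost surely there are points $a<0<c$ and $b\in(a,c)\setminus\{0\}$ with the following properties, written for $b>0$ and to be reflected when $b<0$:
\begin{equation}\label{eq:valley}
\begin{gathered}
b\text{ is the unique minimizer of }\sB\text{ on }[a,c],\qquad \min\big(\sB(a),\sB(c)\big)>\sB(b)+1,\\
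\sB(a)>\max_{[0,b]}\sB,\qquad \max_{a\leq y\leq y'\leq b}\big(\sB(y')-\sB(y)\big)<1 .
\end{gathered}
\end{equation}
Here $a$ and $c$ are the consecutive $1$-maxima surrounding the origin and $b=b(\sB)$ is the $1$-minimum between them (Neveu \& Pitman, 1989). The law of $b(\sB)$ is the limit law of Sinai's walk, whose density was computed by Kesten (1986).

\begin{theorem}[Numerical localization]\label{thm:Sinai}
Consider any splitting scheme, under Assumption~1, with $\eta=0$, a fixed initial condition and a fixed $\dt\leq\dt^*$. Suppose that $v_\dt\neq0$ for at least one periodic arrangement. Then there is $\sigma_\dt>0$ such that, under the joint law of the medium and the noise,
\begin{equation}\label{eq:Sinai}
\frac{\sigma_\dt^2\,x^n}{(\log n)^2}\ \longrightarrow\ b(\sB)\qquad\text{in distribution as }n\to\infty .
\end{equation}
Moreover, for almost every medium, the expectation over the noise satisfies
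\begin{equation}\label{eq:MSD}
\EE_{\rm noise}\Big[\max_{k\leq n}|x^k|^2\Big]=\OO\big((\log n)^8\big).
\end{equation}
If the scheme has order $\alpha$ and $\sigma>0$, the hypothesis holds for all sufficiently small $\dt$, and $\sigma_\dt=\sigma\dt^\alpha+\OO(\dt^{\alpha+1/2})$.
\end{theorem}

By \eqref{eq:MSD}, the diffusion coefficient obtained from Einstein's formula is exactly zero.

\subsection{Schemes and media to which the theorem applies}

We write $\langle\cdot\rangle$ for the Lebesgue average over a period.

\begin{proposition}[Second order schemes]\label{prop:second}
Let $d=1$. Set $\kappa=1/12$ for OBABO and ABOBA, and $\kappa=-1/24$ for BAOAB and OABAO. For a smooth periodic potential, $v^{(2)}$ is an analytic function of $\gamma\in(0,\infty)$, and
\[
\lim_{\gamma\to\infty}\gamma^3v^{(2)}=2\kappa\,\frac{\langle V'(V'')^2\rangle}{\langle\e^{V}\rangle\langle\e^{-V}\rangle}.
\]
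Hence, under Assumption~1, if $\langle V'(V'')^2\rangle\neq0$ for one periodic arrangement, then $\sigma>0$ for every $\gamma$ outside a bounded set with no accumulation point in $(0,\infty)$.
\end{proposition}

For example, take a smooth bump $u$ supported in $(-\frac12,\frac12)$ with $\int u'(u'')^2\neq0$, and place at each integer either $u$ or its mirror image, according to a fair coin. The amplitude of $u$ is arbitrary.

Raising the order cannot remove the phenomenon from all media.

\begin{proposition}[Arbitrary splitting schemes]\label{prop:all}
Let $d=1$. Fix any splitting scheme, $\gamma>0$, and a timestep which is small enough in terms of these two data. There is a dense open set $\mathcal O\subset(0,\infty)^2$ such that, for $(k,l)\in\mathcal O\cap(2\pi\mathbb Q)^2$, the periodic force
\[
-V'(x)=\varepsilon\big(\cos kx+\cos lx+\cos(k+l)x\big)
\]
gives $v_\dt\neq0$ for all sufficiently small $\varepsilon\neq0$. Consequently Theorem~\ref{thm:Sinai} applies to this scheme and this timestep in some media of arbitrarily small amplitude.
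\end{proposition}

The wave numbers can be taken as small as one wishes, so the effect does not come from features of the potential that the timestep fails to resolve.

\section{Periodic cells and the computation of the mobility}\label{sec:cell}

Let $\nu_{\dt,L}=\partial_\eta v_{\dt,L}(0)$ be the mobility computed in the periodic cell. LMS use the mean momentum instead of the mean velocity. For the four Strang splittings, the two differ by a factor $1$ or $\cosh(\gamma\dt/2)$ (see Section~\ref{sec:proofsecond}), which does not affect the results below. Let $\varrho_{\dt,L}$ be the law of $x/L\in\TT$ under the invariant measure of the scheme at $\eta=0$. Both $\nu_{\dt,L}$ and $\varrho_{\dt,L}$ are random through the medium. For the exact dynamics, the law of $x/L$ converges to the uniform law.

Extend any continuous $w:[0,1]\to\RR$ with $w(0)=0$ to the line by $w(y+1)=w(y)+w(1)$. For $(y,u)\in\TT\times[0,1]$, put $\Psi_w(y,u)=w(y-u)-w(y)$, and define
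\[
\varrho_w(\mathrm{d}y)=\frac{\int\e^{\Psi_w(y,u)}\dd u}{\iint\e^{\Psi_w}}\dd y,\qquad
\mathcal N(w)=\frac{\iint\e^{\Psi_w}\big[(1-u)\e^{-w(1)}+u\big]\dd u\dd y}{\big(\iint\e^{\Psi_w}\big)^2},
\]
\[
\Gamma(w)=\max\Psi_w-\max\big(0,-w(1)\big).
\]
In the next statement $\sB$ is a standard Brownian motion on $[0,1]$. The notation $X=\OP(\delta)$ means that the family $X/\delta$ is tight.

\begin{theorem}[Dependence on the length of the cell]\label{thm:cell}
Consider a splitting scheme of order $\alpha$, under Assumption~1. There is a constant $L_0$ such that the following hold.
\begin{enumerate}
\item[(i)] Uniformly over $\dt\leq\dt^*$ and $L_0\leq L\leq\dt^{-2\alpha}$,
\[
\nu_{\dt,L}-\nu_L=\OP\big(\dt^\alpha+L\dt^{2\alpha}\big).
\]
\item[(ii)] If $L\to\infty$ and $\dt^\alpha\sqrt L\to\lambda\in[0,\infty)$, then
\[
(\nu_{\dt,L},\varrho_{\dt,L})\longrightarrow\big(\nu\,\mathcal N(\sigma\lambda\sB),\ \varrho_{\sigma\lambda\sB}\big)\qquad\text{in distribution.}
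\]
\item[(iii)] Suppose either that $\sigma>0$, $\dt\to0$ and $\dt^\alpha\sqrt L\to\infty$, or that $\dt$ is fixed as in Theorem~\ref{thm:Sinai} and $L\to\infty$. Then $\nu_{\dt,L}>0$ with probability tending to one, and
\[
\Big(\frac{\log\nu_{\dt,L}}{\sigma_\dt\sqrt L},\ \varrho_{\dt,L}\Big)\longrightarrow\big(-\Gamma(\sB),\ \delta_{y^*}\big)\qquad\text{in distribution.}
\]
Here, almost surely, $\Gamma(\sB)>0$ and $\Psi_\sB$ has a unique maximizer $(y^*,u^*)$.
\end{enumerate}
\end{theorem}

The functional $\mathcal N$ is continuous. It equals $1$ at $w=0$, and it equals $(\int\e^w\int\e^{-w})^{-1}<1$ when $w$ is periodic and not constant. So $\mathcal N(\sigma\lambda\sB)$ is not almost surely constant when $\sigma\lambda>0$. Passing to subsequences gives the following.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:cell}, suppose that $\sigma>0$, and let $\dt\to0$ and $L\to\infty$. Then $\nu_{\dt,L}\to\nu$ in probability if and only if $L\dt^{2\alpha}\to0$. In the situation of Proposition~\ref{prop:second}, the condition is $\dt=\oo(L^{-1/4})$.
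\end{corollary}

\section{Proofs of the results}\label{sec:proofs}

The constants $c,K>0$ may change from line to line. They do not depend on the arrangement, on $L$, on $|\eta|\leq1$ or on lattice indices. Except where the timestep is said to be fixed, they do not depend on $\dt$.

\subsection{Estimates over a fixed time}

Part (b) of the first lemma is proved by comparison with the force-free Gaussian chain, as in the minorization result of Durmus \emph{et al.} (2021).

\begin{lemma}\label{lem:short}
There is $T>0$ such that, for small $\dt$, the following hold for the exact dynamics and for the scheme, started at $z$ and observed at a time $t\leq2T$.
\begin{enumerate}
\item[(a)] There is a random variable $\Xi$, depending only on the noise and with uniformly Gaussian tails, such that $|p_t|\leq\e^{-\gamma t}|p|+\Xi$. During $[0,t]$, intermediate stages included, $x$ moves by at most $\cD=K|p|+\Xi$. Each derivative of $z_t$ in $(z,\eta)$ is bounded by a deterministic constant.
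\item[(b)] Let $t\geq T$. For each $r$, the transition density is bounded below on $\{|x'-x|,|p|,|p'|\leq r\}$. For each derivative $\partial^k$ in $(z,\eta)$, one has $\partial^k\EE f(z_t)=\EE[f(z_t)\Theta_k]$, where $\Theta_k$ does not depend on $f$ and $\EE\Theta_k^2\leq K_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Lift positions to $\RR^d$. Let $z^0$ be the force-free process driven by the same noise. It is Gaussian and affine in $z$. The difference $z_t-z_t^0$ is the sum of the linear responses to all earlier kicks, or the corresponding integral for the exact dynamics. The kicks have total weight at most $KT$. A unit kick changes later momenta by at most $1$ and later positions by at most $KT$. Since the force and its derivatives are bounded, (a) follows from Doob's inequality and Gronwall's lemma.

For (b), let $S_T=\operatorname{diag}(T^{3/2}\Id,T^{1/2}\Id)$. For small $T$ and small $\dt/T$, the covariance of $S_T^{-1}z^0_t$ is close to that of a Brownian motion with variance $2\gamma$ and its integral, at time $t/T\in[1,2]$. It is therefore bounded above and below. Write $S_T^{-1}(z_t^0-\EE z_t^0)=\Sigma g$ with $g$ standard Gaussian in $\RR^{2d}$. Decompose the free path into a linear function of $g$ and an independent part, and condition on the latter.

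The coefficient of $g$ in a free position is bounded by the standard deviation of that position, which is at most $KT^{3/2}$. Gronwall's lemma gives the same bound for the $g$-derivatives of the true positions. Hence $|\partial_gS_T^{-1}(z_t-z_t^0)|\leq KT^2$, with $K$ independent of $T$. Fix $T$ so small that this is less than $(2|\Sigma^{-1}|)^{-1}$. Then $g\mapsto z_t$ is a diffeomorphism of $\RR^{2d}$ with bounded inverse Jacobian, and its derivatives in $(g,z,\eta)$ are bounded. Since $z_t-z^0_t$ is bounded, a change of variables gives the lower bound on the density. Finally $\partial[f(z_t)]=\nabla_g[f(z_t)]\cdot(\partial_gz_t)^{-1}\partial z_t$, and repeated Gaussian integration by parts gives the formula with $|\Theta_k|\leq K_k(1+|g|)^{|k|}$.
\end{proof}

Let $t_\dt=\dt\lceil T/\dt\rceil$. We use three transition operators:
\[
Q=P_\dt^{\lceil T/\dt\rceil},\qquad \overline Q=\e^{t_\dt\cL},\qquad Q_*=\e^{T\cL}.
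\]
Objects built from $\overline Q$ or $Q_*$ in place of $Q$ carry a bar or a star.

For a smooth function of $(z,\eta)$, write $f=\OO_j(\delta)$ if there are uniform constants $\theta<1$, $a>0$ and $K_k$ such that
\[
|\partial^kf|\leq K_k\,\delta\,\e^{\theta|p|-a|x-j|}\qquad\text{for all }k .
\]
This class is preserved by $A$, $B$ and $C$. By Lemma~\ref{lem:short}(a), after decreasing $a$, it is also preserved by the exact and numerical evolutions up to time $2T$, and likewise by the elementary steps.

Let $f=\OO_j(1)$. Taylor's formula with integral remainder, as in Section~4.3 of LMS, gives $(P_\dt-\e^{\dt\cL})f=\dt^{\alpha+1}Sf+\OO_j(\dt^{\alpha+2})$, where $S$ is a polynomial in $A,B,C$. Following Talay \& Tubaro (1990), insert this in
\[
P_\dt^n-\e^{n\dt\cL}=\sum_{k<n}P_\dt^k\,(P_\dt-\e^{\dt\cL})\,\e^{(n-1-k)\dt\cL}.
\]
This first shows that the left-hand side maps $f$ to $\OO_j(\dt^\alpha)$ for $n\dt\leq2T$. We may then replace $P^k_\dt$ by $\e^{k\dt\cL}$ on the right, and the sum by an integral. With $Q^{(\alpha)}=\int_0^T\e^{s\cL}S\e^{(T-s)\cL}\dd s$, we obtain
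\begin{equation}\label{eq:weak}
(Q-\overline Q)f=\dt^\alpha Q^{(\alpha)}f+\OO_j(\dt^{\alpha+1}),\qquad(\overline Q-Q_*)f=\OO_j(\dt).
\end{equation}

\subsection{Reduction to a Markov chain on the integers}

Call one transition of $Q$ a \emph{block}, and let $z'=(q',p')$ be its endpoint. By Lemma~\ref{lem:short}(a), there are $\theta_0<1$ and $a_0>0$ such that
\begin{equation}\label{eq:Lyap}
\big(\EE_z\,\e^{2|p'|+2a_0\cD}\big)^{1/2}\leq K_0\,\e^{\theta_0|p|}.
\end{equation}
Choose $r_0$ such that the right-hand side is at most $\e^{|p|}/2$ for $|p|\geq r_0$. Let $0\leq\varphi\leq1$ be a smooth compactly supported function of $(|x|,|p|)$, equal to $1$ for $|x|\leq1$, $|p|\leq r_0$. Define
\[
\varphi_j=\delta_1\varphi(x-j,p),\qquad\pi_j=\int\varphi_j\dd\mu,\qquad\psi_j=\frac{\varphi_j\mu}{\pi_j},\qquad\Phi f=\sum_j\varphi_j\,\psi_j(f).
\]
By Lemma~\ref{lem:short}(b), we can fix $\delta_1>0$ so that the kernel $\Phi$ is dominated by $Q$, $\overline Q$ and $Q_*$.

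We use the splitting construction of Nummelin (1978). After a block from $z$ to $z'$, declare a \emph{regeneration at site $j$} with probability $\varphi_j(z)\psi_j(\mathrm dz')/Q(z,\mathrm dz')$. The chain then restarts from the law $\psi_j$, so the sites and times of successive regenerations form a Markov renewal process. A \emph{cycle} is the part of the trajectory up to the next regeneration.

Let $\Lambda=1+\delta_2\e^{|p|}$. For $|p|\leq r_0$ we have $(Q-\Phi)\Lambda\leq1-\delta_1+\delta_2K_0\e^{r_0}$. For $|p|>r_0$ we have $(Q-\Phi)\Lambda\leq1+\delta_2\e^{|p|}/2$. Thus $(Q-\Phi)\Lambda\leq(1-2c)\Lambda$ for a suitable $\delta_2$. By \eqref{eq:Lyap}, $\EE_z[(\e^{a+a\cD}-1)\Lambda(z')]\leq Ka\Lambda(z)$. Therefore, for all small $a\geq0$,
\begin{equation}\label{eq:kill}
\EE_z\big[\e^{a+a\cD}\Lambda(z');\ \text{no regeneration}\big]\leq(1-c)\Lambda(z).
\end{equation}
It follows that the duration of a cycle and the largest displacement during it have uniformly exponential tails. It also follows that $R=\sum_{n\geq0}(Q-\Phi)^n$ is bounded on the space of functions dominated by $\Lambda\e^{-a|x-j|}$. On this space $Q$ is a smooth function of $\eta$ in operator norm, by Lemma~\ref{lem:short}(b) and \eqref{eq:Lyap}. The same two estimates and the identity $Rf=f+(Q-\Phi)Rf$ show that $R$ preserves the class $\OO_j$.

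The transition matrix of the regeneration sites and the mean durations of the cycles are
\[
\Pi_{ij}=\psi_i(R\varphi_j),\qquad\tau_i=t_\dt\,\psi_i(R\mathbf 1).
\]
For a matrix, $X=\OO(\delta)$ will mean $|X_{ij}|\leq K\delta\e^{-c|i-j|}$. Two arrangements are \emph{$\ell$-close at $i$} if their difference has $C^1$ norm at most $\e^{-\ell}$ on $\{|x-i|\leq\ell\}$. Consider a bounded sequence $X_i$, or a matrix $X_{ij}$ which is $\OO(1)$, depending on the arrangement covariantly under integer translations. We call it \emph{local} if its entries with first index $i$ differ by at most $K\e^{-c\ell}$ for arrangements that are $\ell$-close at $i$.

\begin{lemma}\label{lem:Pi}
The quantities $\Pi$ and $\tau$, and their barred and starred versions, are local and smooth in $\eta$ with bounded derivatives. There is a matrix $\Pi^{(\alpha)}=\OO(1)$, independent of $\dt$, such that
\[
\Pi-\overline\Pi=\dt^\alpha\Pi^{(\alpha)}+\OO(\dt^{\alpha+1}),\quad\tau-\overline\tau=\OO(\dt^\alpha),\quad\overline\Pi-\Pi_*=\OO(\dt),\quad\overline\tau-\tau_*=\OO(\dt).
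\]
These estimates can be differentiated in $\eta$. At $\eta=0$, the matrix $\mathsf c_{ij}=\pi_i\overline\Pi_{ij}$ is symmetric and $\mathsf c_{i,i+1}\geq c$.
\end{lemma}

\begin{proof}
We have $\varphi_j=\OO_j(1)$, and a partition of unity writes $\mathbf 1$ as a sum over $j$ of functions $\OO_j(1)$. The expansions then follow from \eqref{eq:weak} and the resolvent identity $R-\overline R=R(Q-\overline Q)\overline R$, with $\Pi^{(\alpha)}_{ij}=\psi_i(R_*Q^{(\alpha)}R_*\varphi_j)$.

Take two arrangements which are $\ell$-close at $i$, and mark the second by a tilde. Only indices $|j-i|\leq\ell/2$ need be considered. Trajectories driven by the same noise stay $K\e^{-\ell}$-close during a block, unless $|x-j|+\cD\geq\ell/2$. On that event a function $f=\OO_j(1)$ satisfies $|f(z')|\leq K\e^{|p'|+2a\cD-a\ell/2}$. Hence $|(Q-\widetilde Q)f|+|(\Phi-\widetilde\Phi)f|\leq K\e^{-c\ell}\Lambda$, and the resolvent identity gives locality.

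At $\eta=0$, the adjoint of $\overline Q$ in $L^2(\mu)$ is its conjugate by $p\mapsto-p$. The operator $\Phi$ is self-adjoint, and the $\varphi_j$ are even in $p$. So $\mathsf c_{ij}=\int\varphi_i\overline R\varphi_j\dd\mu$ is symmetric. It is at least $\int\varphi_i\varphi_j\dd\mu$.
\end{proof}

\subsection{Exact factorization and the numerical potential}

For sequences, put $(\nabla u)_k=u_{k+1}-u_k$, $(Du)_k=u_k-u_{k-1}$ and
\[
(\cA u)_i=\pi_i\sum_j\Pi_{ij}(u_j-u_i),\qquad M_{kl}=\sum_{i\leq\min(k,l)}\ \sum_{j>\max(k,l)}\mathsf c_{ij}.
\]
The matrix $M$ is symmetric, local and independent of $\eta$. Its quadratic form at a sequence $\xi$ is $\sum_{i<j}\mathsf c_{ij}(\xi_i+\dots+\xi_{j-1})^2\geq c\|\xi\|^2_{\ell^2}$. Conjugation by $\e^{\pm ak}$ changes $M$ by at most $Ka$ in operator norm, so it preserves invertibility for small $a$. This is the argument of Combes \& Thomas (1973), and it shows that $M^{-1}=\OO(1)$. By the resolvent identity $M^{-1}$ is local, and so is
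\[
r=M^{-1}\mathbf 1 .
\]
The entries of $r$ need not be positive. However, for an interval $I$, we have $\sum_Ir_k=\mathbf 1_I\cdot M^{-1}\mathbf 1_I+\OO(1)\geq c|I|$ once $|I|$ is at least some constant $L_0$. Cut a longer interval into pieces with lengths between $L_0$ and $2L_0$. We find $\varepsilon_0>0$ such that
\begin{equation}\label{eq:pos}
\sum_I\widetilde r_kf_k\asymp\sum_If_k\qquad\text{if }|I|\geq L_0,\quad|\widetilde r-r|\leq\varepsilon_0,\quad f>0,\quad|\nabla\log f|\leq\varepsilon_0 .
\end{equation}
Here $\asymp$ denotes two-sided bounds with positive constants.

\begin{lemma}\label{lem:factor}
Let $\varepsilon=\dt^\alpha+|\eta|$ be small. There are a sequence $W$, with $W_0=0$ and local increments $\omega=DW=\OO(\varepsilon)$, and a matrix $G=\Id+\OO(\varepsilon)$, such that
\begin{equation}\label{eq:factor}
\cA=G\,D_W\,M\,\nabla,\qquad(D_Wf)_i=f_i-\e^{\omega_i}f_{i-1}.
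\end{equation}
The identity holds on sequences growing at most like $\e^{c|j|}$, for a fixed small $c$. The same statement holds for $\overline\Pi$, with $\varepsilon=|\eta|$. The differences $\omega-\overline\omega$ and $G-\overline G$, and their first derivatives in $\eta$, are $\OO(\dt^\alpha)$. At $\eta=0$,
\begin{equation}\label{eq:omega}
\omega=\dt^\alpha\omega^{(\alpha)}+\dt^{\alpha+1/2}\,\widehat\omega,
\end{equation}
where $\omega^{(\alpha)}$ and $\widehat\omega$ are local and $\omega^{(\alpha)}$ does not depend on $\dt$.
\end{lemma}

\begin{proof}
We have $(M\nabla u)_k=\sum_{i\leq k<j}\mathsf c_{ij}(u_j-u_i)$. By the symmetry of $\mathsf c$, this gives $(DM\nabla u)_k=\sum_j\mathsf c_{kj}(u_j-u_k)$. Since $\pi_i\Pi_{ij}-\mathsf c_{ij}=\OO(\varepsilon)$, writing $u_j-u_i$ as a sum of increments yields
\[
\cA=(D+E)M\nabla,\qquad E=\OO(\varepsilon)\ \text{local}.
\]
The equation $(D+E)\e^W=0$ is equivalent to
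\begin{equation}\label{eq:fixed}
\omega_i=-\log\Big(1+\sum_jE_{ij}\e^{W_j-W_i}\Big).
\end{equation}
On a small fixed ball of $\ell^\infty$, the right-hand side is a smooth function of $\omega$ whose size and Lipschitz constant are $\OO(\varepsilon)$. It has a unique fixed point $\omega=-E\mathbf 1+\OO(\varepsilon^2)$, which depends smoothly on $E$.

The matrix $\e^{-W}(D+E)\e^W-D$ is $\OO(\varepsilon)$ and annihilates constants. It can therefore be written $XD$ with $X=\OO(\varepsilon)$. Set $G=\e^W(\Id+X)\e^{-W}$. Since $D_W=\e^WD\e^{-W}$, this gives \eqref{eq:factor}. The comparison with barred quantities follows from the smooth dependence on $E$ and Lemma~\ref{lem:Pi}.

For arrangements $\ell$-close at $i$, the differences $\delta_k=|\omega_k-\widetilde\omega_k|$ satisfy, by \eqref{eq:fixed},
\[
\delta_k\leq K\e^{-c(\ell-|k-i|)_+}+K\varepsilon\sum_l\e^{-c|k-l|}\delta_l .
\]
Multiplying by $\e^{-c|k-i|/2}$ and taking the supremum over $k$ shows that $\omega$ is local.

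At $\eta=0$, Lemma~\ref{lem:Pi} gives $\omega=\dt^\alpha\omega^{(\alpha)}+\OO(\dt^{\alpha+1})$. For $\ell$-close arrangements, the values of $\omega^{(\alpha)}_i$ thus differ by at most $K\dt+K\dt^{-\alpha}\e^{-c\ell}$, for every small $\dt$. Optimizing over $\dt$ shows that $\omega^{(\alpha)}$ is local. The values of the remainder differ by at most $K\min(\dt^{\alpha+1},\e^{-c\ell})\leq K\dt^{\alpha+1/2}\e^{-c'\ell}$, which proves \eqref{eq:omega}.
\end{proof}

The factorization has two immediate consequences. First, the sequence $U$ defined by $U_0=0$ and $\nabla U=M^{-1}\e^W$ satisfies $\cA U=0$. Every solution of $\cA u=0$ with the growth allowed in the lemma is an affine function of $U$, because $G$ and $M$ are invertible on such sequences. Since $\nabla U=(r+\OO(\varepsilon))\e^W$, the bound \eqref{eq:pos} gives
\begin{equation}\label{eq:scale}
U_j-U_i\asymp\sum_{i\leq k<j}\e^{W_k}\qquad\text{for }j-i\geq L_0 .
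\end{equation}

Second, regard $\e^{-W}$ as a row vector and put $m_j=\pi_j(\e^{-W}G^{-1})_j$. Then $m_j\asymp\e^{-W_j}$, and $m\Pi=m$ because $\e^{-W}D_W=0$. Let $u_t(i)$ be the probability of a regeneration at site $i$ after exactly $t$ blocks, starting from a regeneration at site $j$. Then
\begin{equation}\label{eq:dom}
u_t(i)\leq m_i/m_j\leq K\e^{W_j-W_i}.
\end{equation}
Indeed, this holds for $t=0$. For $t\geq1$ it follows by induction from $u_t(i)=\sum_{1\leq s\leq t}\sum_lu_{t-s}(l)\Pi_{li}(s)$, where $\Pi_{li}(s)$ is the probability that a cycle from $l$ ends at $i$ after $s$ blocks.

\subsection{Fluctuations of the numerical potential}\label{sec:fluct}

Let $\eta=0$. We first show that $\EE\omega_0=0$ exactly. The mirror image of an arrangement has transition matrix $\Pi^\flat_{ij}=\Pi_{-i,-j}$. Hence $j\mapsto U_{-j}$ is an affine function of $U^\flat$. Comparing increments over $L_0$ sites by \eqref{eq:scale} gives $|W^\flat_j-W_{-j}|\leq K$. By Assumption~1, $W^\flat$ has the law of $W$, so $|2j\,\EE\omega_0|\leq K$ for all $j$. Thus $\omega$ is centred, and so are $\omega^{(\alpha)}$ and $\widehat\omega$.

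Next we recall the martingale approximation of Gordin (1969). Let $X$ be a centred local sequence, and let $\mathcal F_k$ be generated by $(V_i)_{i\leq k}$. Each term of
\[
d_k=\sum_j\big(\EE[X_j|\mathcal F_k]-\EE[X_j|\mathcal F_{k-1}]\big)
\]
is bounded by $K\e^{-c|j-k|}$, and summing the same terms over $k$ gives $X_j$. The $d_k$ are therefore bounded, stationary, ergodic martingale differences, and
\begin{equation}\label{eq:Gordin}
\Big|\sum_{j=1}^nX_j-\sum_{k=1}^nd_k\Big|\leq K\qquad\text{almost surely, for all }n .
\end{equation}
The partial sums of $X$ thus satisfy Donsker's theorem with variance $\sigma(X)^2=\EE d_0^2$, and their maximum up to $n$ has $L^2$ norm at most $K\sqrt n$. We define
\[
\sigma_\dt=\sigma(\omega),\qquad\sigma=\sigma(\omega^{(\alpha)}).
\]
By \eqref{eq:omega}, $\sigma_\dt=\sigma\dt^\alpha+\OO(\dt^{\alpha+1/2})$.

Since $\dt^{-\alpha}\omega$ is local, replacing the medium by its periodic cell changes $W$ on $[0,L]$ by $\OO(\dt^\alpha)$. In either case, as $L\to\infty$, we have the following convergences in distribution, for the uniform topology in $y\in[0,1]$:
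\begin{equation}\label{eq:Donsker}
\frac{W_{\lfloor Ly\rfloor}}{\sqrt L}\to\sigma_\dt\sB(y)\quad(\dt\text{ fixed}),\qquad\frac{W_{\lfloor Ly\rfloor}}{\dt^\alpha\sqrt L}\to\sigma\sB(y)\quad(\dt\to0).
\end{equation}
In the infinite medium they hold locally uniformly on $\RR$, with a two-sided Brownian motion.

\subsection{Exact formulas in a periodic arrangement}

Let the arrangement have period $L\geq L_0$, which can always be achieved by taking a multiple of the period. All the matrices above commute with the shift by $L$, and $W_{j+L}=W_j+W_L$. Define
\[
s=G^{-1}(\pi\tau),\qquad\rho_j=\sum_{i=j-L}^{j-1}r_i\e^{W_i-W_j},\qquad Z=\sum_{j=1}^L\rho_js_j .
\]
We have $s\asymp1$. By \eqref{eq:pos}, $\rho_j$ is comparable to the same sum without the factors $r_i$.

\begin{lemma}\label{lem:ring}
For small $\dt$ and $\eta$, and any fixed Lipschitz function $f$ on $\TT$,
\begin{equation}\label{eq:ring}
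v_\dt(\eta)=\frac{L(\e^{-W_L}-1)}{Z},\qquad\int f\dd\varrho_{\dt,L}=\frac1Z\sum_{j=1}^L\rho_js_jf(j/L)+\OO(1/L),
\end{equation}
the second formula being taken at $\eta=0$. The barred formulas hold for the exact dynamics, and
\begin{equation}\label{eq:tilt}
\overline W_L=-\eta L,\qquad\overline W_j-\overline W_i=-\eta(j-i)+\OO(|\eta|).
\end{equation}
\end{lemma}

\begin{proof}
The sum defining $\rho$ telescopes: $(\rho D_W)_j=\rho_j-\e^{\omega_{j+1}}\rho_{j+1}=(\e^{-W_L}-1)r_j$. Since $rM=\mathbf 1$, the factorization \eqref{eq:factor} gives, for every $u$ with $L$-periodic increments,
\[
\sum_{j=1}^L(\rho G^{-1})_j(\cA u)_j=(\e^{-W_L}-1)(u_L-u_0).
\]
Taking $u$ periodic shows that $m^L_j=\pi_j(\rho G^{-1})_j$ is invariant for the irreducible chain $\Pi$ modulo $L$. Note that $\sum_jm^L_j\tau_j=Z$. Taking $u_j=j$ gives the mean displacement per cycle with the same normalization. The law of large numbers for Markov renewal processes yields the velocity.

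The unique invariant law of $Q$ modulo $L$, which is then also that of $P_\dt$, is proportional to $\sum_jm_j^L\psi_jR$. By \eqref{eq:kill}, $t_\dt\psi_j(R[f(x/L)])=\tau_jf(j/L)+\OO(1/L)$. Together with $G^{-1}=\OO(1)$, this gives the second formula.

The exact dynamics on the infinite channel preserves $\e^{\eta x}\mu$. Integrate $(\Id-\overline Q+\Phi)\overline R\varphi_j=\varphi_j$ against this measure. This shows that $n_j=\int\varphi_j\e^{\eta x}\dd\mu$ satisfies $n\overline\Pi=n$. Let $y=(n/\pi)\overline G$, so that $y_j=\e^{\eta j}(1+\OO(|\eta|))$ and $y_{j+L}=\e^{\eta L}y_j$. By \eqref{eq:factor}, the row vector $yD_{\overline W}M$ is constant. It is multiplied by $\e^{\eta L}$ under the shift, so it vanishes when $\eta\neq0$. Hence $y_j\e^{\overline W_j}$ is constant, which gives \eqref{eq:tilt}.
\end{proof}

At $\eta=0$ we have $\overline W=0$ and $\overline G=\Id$. Differentiating \eqref{eq:ring} for the exact dynamics gives
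\begin{equation}\label{eq:nuL}
\nu_L=\frac{L^2}{\overline Z},\qquad\overline Z=\Big(\sum_{i=1}^Lr_i\Big)\Big(\sum_{j=1}^L\pi_j\overline\tau_j\Big),
\end{equation}
and the same formula holds with starred quantities. For the scheme,
\begin{equation}\label{eq:nuexact}
\nu_{\dt,L}=-\frac{L\e^{-W_L}\,\partial_\eta W_L}{Z}-\frac{L(\e^{-W_L}-1)\,\partial_\eta Z}{Z^2}.
\end{equation}
By Lemma~\ref{lem:factor} and \eqref{eq:tilt}, $\partial_\eta(W_i-W_j)=(j-i)(1+\OO(\dt^\alpha))+\OO(1)$, while $\partial_\eta s=\OO(1)$. Write $-W_L=(W_i-W_j)+(W_j-W_{i+L})$ and $u=(j-i)/L$. Then \eqref{eq:nuexact} becomes
\begin{equation}\label{eq:nu}
\nu_{\dt,L}=\frac{L^2}{Z^2}\sum_{j=1}^L\sum_{i=j-L}^{j-1}r_is_j\e^{W_i-W_j}\Big\{\big[(1-u)\e^{-W_L}+u\big]\big(1+\OO(\dt^\alpha)\big)+\OO\Big(\frac{1+\e^{-W_L}}{L}\Big)\Big\}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:sigma}}\label{sec:crit}

The starred version of \eqref{eq:nuL}, locality and the ergodic theorem give (i), with
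\[
\nu^{-1}=\EE[r_{*,0}]\,\EE[\pi_0\tau_{*,0}].
\]
This number is positive by \eqref{eq:pos}. Letting $\dt\to0$ in \eqref{eq:ring} gives
\[
v^{(\alpha)}=-\frac{\nu_L}{L}\sum_{j=1}^L\omega_j^{(\alpha)} .
\]
Together with \eqref{eq:Gordin} and locality, this proves (ii), with the constant $\sigma$ of Section~\ref{sec:fluct}. In particular $\sigma=0$ if $v^{(\alpha)}$ vanishes for all periodic arrangements.

Conversely, let $\sigma=0$. By \eqref{eq:Gordin}, the partial sums of $\omega^{(\alpha)}$ are almost surely bounded by $K$. Local quantities are continuous for the product topology, so this bound holds for every arrangement. In a periodic one, the sum over a period must then vanish. This proves (iii).

The same argument applied to $\omega$ shows that $\sigma_\dt>0$ if and only if $W_L\neq0$ for some periodic arrangement. By \eqref{eq:ring}, this means $v_\dt\neq0$ for that arrangement. \qed

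\subsection{Proof of Theorem~\ref{thm:Sinai}}

The statements on $\sigma_\dt$ were proved in Sections~\ref{sec:fluct} and~\ref{sec:crit}. The timestep is now fixed. Put $N=\log n$, and let $J_0,J_1,\dots$ be the successive regeneration sites. Outside an event of probability at most $K\e^{-cN^{3/2}}$, each of the first $n+1$ cycles has duration and displacement at most $N^{3/2}$. We call such cycles short.

\paragraph{Proof of \eqref{eq:MSD}.}
Cut $[0,N^4]$ into about $N^2$ intervals of length $\lfloor N^2\rfloor$. Call an interval a barrier if the minimum of $W$ on its last third exceeds the maximum on its first third by $6N$. By locality, the increments of $W$ in an interval are within $K$ of functions of the pieces $V_j$ in that interval. By \eqref{eq:Donsker} and independence, the probability that there is no barrier is at most $\e^{-cN^2}$. This is summable in $n$. The same holds on the negative side, after reflection. So almost every medium has a barrier on each side for all large $n$.

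To pass a barrier with short cycles, the chain must regenerate in its first third and later in its last third. By \eqref{eq:dom}, this happens within $n$ steps with probability at most $KnN^2\e^{-6N}$. Thus $\max_{k\leq n}|x^k|\leq2N^4$ outside an event of probability at most $n^{-4}$. The momenta have bounded moments, so $\EE_{\rm noise}\max_{k\leq n}|x^k|^4\leq Kn^4$. The Cauchy--Schwarz inequality gives \eqref{eq:MSD}.

\paragraph{Proof of \eqref{eq:Sinai}.}
We follow the valley argument of Sinai (1982), using \eqref{eq:factor} in place of the explicit formulas for nearest-neighbour walks. By Skorokhod's representation, it suffices to treat a deterministic sequence of arrangements for which $N^{-1}W_{\lfloor yN^2/\sigma_\dt^2\rfloor}$ converges locally uniformly to a path $\sB$ satisfying \eqref{eq:valley}. We may assume $b>0$. Let $\delta>0$ be a common margin in the three strict inequalities of \eqref{eq:valley}. Let $a_n,b_n,c_n$ be the sites corresponding to $a,b,c$. In this region, $W$ varies by $\oo(N)$ over distances $N^{3/2}$.

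Let $\zeta$ be the first index with $J_\zeta\notin(a_n,b_n)$. We apply optional stopping at $\min(\zeta,n)$ to two sequences. Both are bounded by $\e^{KN+K\varepsilon\ell}$ at distance $\ell$ from $[a_n,b_n]$, with $K\varepsilon$ smaller than the decay rate of $\Pi$. Jumps longer than $N^{3/2}$ therefore contribute $\oo(1)$ to the expectations.

First let $F_k=\sum_{a_n\leq j\leq k}\e^{W_k-W_j}$ and $\nabla\widehat U=M^{-1}F$. Then $D_WF=\mathbf 1_{[a_n,\infty)}$, so $\cA\widehat U=G\mathbf 1_{[a_n,\infty)}\geq1/2$ on $[a_n,\infty)$. Since $F_l\leq\e^{K\varepsilon|l-k|}(F_k+|l-k|)$, we have $|\nabla\widehat U|\leq K(1+F)$. By the last inequality in \eqref{eq:valley}, the oscillation of $\widehat U$ within distance $N^{3/2}$ of $[a_n,b_n]$ is at most $n^{1-\delta+\oo(1)}$. Hence $\EE\min(\zeta,n)\leq n^{1-\delta+\oo(1)}$. With probability tending to one, the exit occurs before step $n/2$.

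Next use the martingale $U_{J_k}$. By \eqref{eq:scale}, $U_j\leq-n^{\sB(a)+\oo(1)}$ for $j\leq a_n$. On the other hand, $U_j\leq n^{\sB(a)-\delta+\oo(1)}$ for $j\leq b_n+N^{3/2}$, and the same bound holds for $|U_{J_0}|$ when the first cycle is short. So the probability of an exit on the left within $n$ cycles tends to zero.

With probability tending to one, the chain therefore regenerates before step $n/2$ at a site $j$ within $N^{3/2}$ of $b_n$. At this site $W_j=N(\sB(b)+\oo(1))$. Apply \eqref{eq:dom} from there. A regeneration within $N^{3/2}$ of $a_n$ or $c_n$ before step $n$ has probability at most $n^{-\delta+\oo(1)}$. So the regeneration sites stay in $[a_n,c_n]$.

Finally fix $\delta'>0$. The sites $i\in[a_n,c_n]$ with $|i-b_n|\geq\delta'N^2$ satisfy $W_i-W_j\geq\delta''N$ for some $\delta''>0$ and all large $n$. A regeneration at one of them during the last $N^{3/2}$ blocks before step $n$ has probability at most $KN^{7/2}n^{-\delta''}$. Since the cycles are short, $(x^n-b_n)/N^2\to0$ in probability. \qed

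\subsection{Proof of Theorem~\ref{thm:cell}}

\paragraph{Proof of (i).}
Let $\|W\|=\max_{|j|\leq L}|W_j|$. By Section~\ref{sec:fluct}, $\|W\|=\OP(\dt^\alpha\sqrt L)$, which is $\OP(1)$. In \eqref{eq:nuexact}, replace $s$, $\partial_\eta s$ and $\partial_\eta\omega$ by their barred values. This costs $\OP(\dt^\alpha)$, since $Z\geq cL^2\e^{-2\|W\|}$. The resulting function of $W$ equals $\nu_L$ at $W=0$.

Write $W_i=\widetilde W_i+iW_L/L$ with $\widetilde W$ periodic. Denote by $[\,\cdot\,]$ the signed average over the pairs $(i,j)$ of \eqref{eq:nu}, with weights $r_i\overline s_j/\overline Z$. Taylor's formula in $W$ gives
\[
\frac{\nu_{\dt,L}}{\nu_L}=1+W_L\big(2[u]-1\big)-\big[\widetilde W_i-\widetilde W_j\big]+\OP\big(\dt^\alpha+\|W\|^2\big).
\]
The centred partial sums of $r$ and $\overline s$ are $\OP(\sqrt L)$. Summation by parts gives $[u]=\frac12+\OP(L^{-1/2})$, so the second term is $\OP(\dt^\alpha)$.

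The third term is the difference of the averages of $\widetilde W$ with weights $r$ and $\overline s$. Each is within $\OP(\dt^\alpha)$ of the unweighted average, provided that
\begin{equation}\label{eq:bilinear}
\sum_{1\leq k\leq i\leq L}X_i\,\omega_k=\OP(L\dt^\alpha)
\end{equation}
for a centred local sequence $X$. Periodization changes this sum by $\OO(L\dt^\alpha)$, so we may work in the infinite medium. The expectation of a product of four centred local variables is at most $K\e^{-c\ell}$ when one index is at distance $\ell$ from the other three. At most $KL^2(1+\ell)^2$ quadruples have no index isolated by more than $\ell$. So the second moment of the sum is at most $KL^2\dt^{2\alpha}$, which proves \eqref{eq:bilinear} and (i).

\paragraph{Proof of (ii).}
Here $\dt\to0$, so $r-r_*$ and $s-\pi\tau_*$ tend to zero uniformly. By the ergodic theorem, the signed measures
\[
L^{-2}\sum_{i,j}r_is_j\,\delta_{(j/L,\,(j-i)/L)},
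\]
which have bounded total variation, converge weakly to $\nu^{-1}\dd y\dd u$ almost surely. By \eqref{eq:Donsker}, $W_i-W_j$ converges in distribution to $\Psi_{\sigma\lambda\sB}(y,u)$, for the uniform topology. The result follows by passing to the limit in \eqref{eq:ring} and \eqref{eq:nu}.

\paragraph{Proof of (iii).}
The function $\Psi_\sB$ equals $0$ at $u=0$ and $-\sB(1)$ at $u=1$. Its maximum exceeds both values, since $\sB$ has increments of both signs. So $\Gamma(\sB)>0$, and all maximizers lie in $\TT\times(0,1)$. Distinct points of this set correspond to distinct arcs of the circle, so the difference of the two values of $\Psi_\sB$ has positive variance. A continuous Gaussian process on a $\sigma$-compact metric space with this property has almost surely at most one maximizer (Kim \& Pollard, 1990, Lemma~2.6).

Let $\lambda_L=\sigma_\dt\sqrt L\to\infty$. By \eqref{eq:Donsker} and Skorokhod's representation, we may assume that $W_{\lfloor Ly\rfloor}/\lambda_L\to\sB(y)$ uniformly. Laplace's method gives
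\[
L^{-2}Z\asymp L^{-2}\sum_{i,j}\e^{W_i-W_j}=\exp\big(\lambda_L(\max\Psi_\sB+\oo(1))\big).
\]
It also shows that the weights $\e^{W_i-W_j}$ concentrate at $(y^*,u^*)$. By \eqref{eq:ring}, $\varrho_{\dt,L}\to\delta_{y^*}$.

In \eqref{eq:nu}, add $L_1(1+\e^{-W_L})/L$ to the square bracket, where $L_1$ is a large constant. This change is absorbed by the last error term. The logarithm of the new bracket varies by at most $1/L_1$ when $i$ changes by one, so \eqref{eq:pos} applies to the sum over $i$. The double sum in \eqref{eq:nu} is therefore at least
\[
(1+\e^{-W_L})\sum_{i,j}\e^{W_i-W_j}\big(c\min(u,1-u)-K/L\big).
\]
It is also at most $K(1+\e^{-W_L})Z$. Since $0<u^*<1$, we find that $\nu_{\dt,L}$ is eventually comparable to $(1+\e^{-W_L})L^2/Z$, with constants depending on $\sB$. Taking logarithms concludes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:second}}\label{sec:proofsecond}

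OBABO and ABOBA perform the same cyclic sequence of operations, so they have the same velocity. The same holds for OABAO and BAOAB. Let $\overline p$ be the stationary mean momentum of OBABO or OABAO. The mean momenta at the two ends of the Verlet step are $\e^{\mp\gamma\dt/2}\overline p$. Their average is both the mean velocity and the mean momentum in the middle of that step. For OBABO, this uses that the two half kicks have the same stationary mean. Thus $v_\dt(\eta)=\cosh(\gamma\dt/2)\,\overline p$, and this is also the mean momentum of the companion scheme ABOBA or BAOAB.

We now set $\eta=0$, normalize $\mu$ on one period, and write $(\cdot,\cdot)$ for the scalar product of $L^2(\mu)$. By Section~2.4 of LMS, $\overline p=\dt^2(p,f_2)+\OO(\dt^4)$. With $g=pV'$, the function $f_2$ solves
\[
\cL^*f_2=\tfrac1{12}(A+B)\big(A+\tfrac B2\big)g\quad\text{(OBABO)},\qquad\cL^*f_2=-\tfrac1{12}(A+B)\big(B+\tfrac A2\big)g\quad\text{(OABAO)}.
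\]
Let $H_k(p)$ be the monic Hermite polynomials. Both right-hand sides have the form $\kappa H_3V'''+p\phi'(x)$, with $\phi=\frac14V''-\frac18(V')^2$ and $\phi=\frac18((V')^2-V'')$ respectively. Since $p\phi'=-\cL^*\phi$ and $(p,\phi)=0$, we obtain
\begin{equation}\label{eq:v2}
v^{(2)}=\kappa\,\big(\cL^{-1}p,\ H_3V'''\big).
\end{equation}

Let $T_\gamma=\partial_p\cL^{-1}\partial_p^*$. The identity $(f,\cL f)=-\gamma\|\partial_pf\|^2$ gives $\|T_\gamma\|\leq1/\gamma$. The resolvent identity reads $T_{\gamma'}-T_\gamma=(\gamma'-\gamma)T_{\gamma'}T_\gamma$, so $T_\gamma$ is analytic in $\gamma$. Hence $v^{(2)}=\kappa(T_\gamma\mathbf 1,H_2V''')$ is analytic.

For a periodic function $\phi(x)$, put $I_k(\phi)=(\cL^{-1}V',H_k\phi)$. Since $\cL p=-V'-\gamma p$, formula \eqref{eq:v2} reads $v^{(2)}=-\kappa I_3(V''')/\gamma$. With $\partial^*=V'-\partial_x$, we have
\[
\cL^*(H_k\phi)=-H_{k+1}\phi'+kH_{k-1}\partial^*\phi-k\gamma H_k\phi .
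\]
Take the scalar product with $\cL^{-1}V'$. For $k\geq1$ this gives
\[
\gamma I_k(\phi)=I_{k-1}(\partial^*\phi)-k^{-1}I_{k+1}(\phi').
\]
Three applications show that $\gamma^3I_3(\phi)-I_0((\partial^*)^3\phi)$ is a combination of $I_2,I_4,I_6$, evaluated at functions that do not depend on $\gamma$.

By the overdamped resolvent estimate in Section~2.1.3 of LMS, $\gamma^{-1}\cL^{-1}V'$ converges in $L^2(\mu)$ to the centred periodic solution $\chi(x)$ of $\chi''-V'\chi'=V'$. Thus $I_k/\gamma\to0$ for $k\geq1$, and $\gamma^2I_3(\phi)\to(\chi''',\phi)$. Explicitly $\chi'=-1+\e^V/\langle\e^V\rangle$, so that
\[
(\chi''',V''')=\frac{\langle V'''(V''+(V')^2)\rangle}{\langle\e^V\rangle\langle\e^{-V}\rangle}=-\frac{2\langle V'(V'')^2\rangle}{\langle\e^V\rangle\langle\e^{-V}\rangle}.
\]
This gives the stated limit. The last assertion follows from analyticity and Proposition~\ref{prop:sigma}(iii). \qed

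\subsection{Proof of Proposition~\ref{prop:all}}

The timestep is fixed. Number the successive kicks by integers $t$, and let $\beta_t$ be their durations, that is, the numbers $b_l\dt$ repeated periodically. Let $y_t$ be the position at kick $t$ of the stationary force-free chain. It is uniform modulo the period of the force, and its increments are centred Gaussian. Momentum correlations decay exponentially, so
\begin{equation}\label{eq:free}
\Var(y_t-y_s)=2D_0|t-s|+\OO(1),\qquad|\operatorname{Cov}(y_t-y_s,\,y_{t'}-y_{s'})|\leq K|t-s|,
\end{equation}
and adjacent increments have bounded covariance.

Let $\chi(t,s)$ be the displacement at kick $t$ caused by a unit impulse at kick $s$ in the free chain, with $\chi(t,s)=0$ for $t\leq s$. As $t\to\infty$, it converges exponentially fast to $\chi_s=1/\gamma+\OO(\dt)$. For small $\dt$ we have $D_0>0$ and $\sum_t\chi_t\beta_t\neq0$. Here and below, sums over $t$ run over one period.

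Write $s\sim r$ if $\Var(y_s-y_r)=0$. This is an equivalence relation whose classes have bounded diameter. If $s\sim r$ then $\chi(s,r)=0$, since the momentum at the earlier kick is nondegenerate and independent of the later noise.

With the force $\varepsilon F$, the positions at the kicks satisfy
\[
x_t=y_t+\varepsilon\sum_s\beta_s\chi(t,s)F(x_s).
\]
It follows that $\dt\,v_\dt=\varepsilon\sum_t\chi_t\beta_t\,\EE F(x_t)$, with stationary expectations. Their Taylor coefficients in $\varepsilon$ are the long-time limits of those at finite time. Indeed, on the periodic functions dominated by $\Lambda$, the operator $Q$ is smooth in $\varepsilon$, by the proof of Lemma~\ref{lem:short}(b), and it has a spectral gap, by Harris' theorem (Hairer \& Mattingly, 2011).

Let $F=\cos kx+\cos lx+\cos(k+l)x$, with $k,l\in2\pi\mathbb Q$ and $l/k\notin\{\frac12,1,2\}$. We have $\EE F(y_t)=0$ and $\EE[F'(y_t)F(y_s)]=0$. Hence $\dt\,v_\dt=\varepsilon^3\mathcal K+\OO(\varepsilon^4)$, where
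\[
\mathcal K=\sum_{t,s,r}\chi_t\beta_t\beta_s\beta_r\,\chi(t,s)\,\EE\Big[\chi(s,r)F'(y_t)F'(y_s)F(y_r)+\tfrac12\chi(t,r)F''(y_t)F(y_s)F(y_r)\Big].
\]
Expanding $F$ in exponentials gives
\begin{equation}\label{eq:cubic}
-4\mathcal K=\sum_{(k_1,k_2,k_3)}\ \sum_{t,s,r}\chi_t\beta_t\beta_s\beta_r\,\chi(t,s)\Big[k_1k_2\chi(s,r)+\tfrac12k_1^2\chi(t,r)\Big]\e^{-\frac12\Var(k_1y_t+k_2y_s+k_3y_r)},
\end{equation}
where $(k_1,k_2,k_3)$ runs over the six permutations of $(k,l,-k-l)$.

The variance is a quadratic form in $(k,l)$ whose coefficients grow at most linearly in the diameter of $\{t,s,r\}$. By \eqref{eq:free} and the bound for adjacent increments, its value grows at least linearly, locally uniformly on $(0,\infty)^2$. The series therefore converges in a complex neighbourhood of each point, and defines a real-analytic function on $(0,\infty)^2$. It remains to show that this function is not identically zero.

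Let $l\to\infty$ with $k$ fixed. Each variance has the form $\Var(lX+kY)$, where $X$ is the increment between the two kicks carrying the large wave numbers and $Y$ is another increment. If $\Var X\neq0$, then \eqref{eq:free} gives $\Var X\geq c$ and $|\operatorname{Cov}(X,Y)|\leq K\Var X$. Hence
\[
\Var(lX+kY)\geq\tfrac12l^2\Var X+k^2\Var Y\qquad\text{for large }l,
\]
and the sum of all these terms tends to zero. In the remaining terms, the two large wave numbers sit at equivalent kicks. There are three cases.
\begin{itemize}
\item If $k_3=k$, then $t\sim s$ and the term vanishes.
\item If $k_2=k$, then $t\sim r$. Only the finitely many terms with $r<s<t$ survive. The two choices of $k_1$ have the same Gaussian factor and add up to $-k$. The total is independent of $l$ and is $\OO(k^2)$.
\item If $k_1=k$, then $s\sim r$. The total is
\[
k^2\sum_t\sum_{s\sim r}\chi_t\beta_t\beta_s\beta_r\,\chi(t,s)\chi(t,r)\,\e^{-\frac12k^2\Var(y_t-y_s)}.
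\]
\end{itemize}
As $k\to0$, the last expression converges, by \eqref{eq:free}, to a positive multiple of
\[
\Big(\sum_t\chi_t\beta_t\Big)\sum_{\mathcal C}\Big(\sum_{s\in\mathcal C}\chi_s\beta_s\Big)^2,
\]
where $\mathcal C$ runs over the equivalence classes modulo the period. The inner sums add up to $\sum_t\chi_t\beta_t\neq0$, so this limit is not zero. Hence \eqref{eq:cubic} is nonzero for some small $k$ and large $l$. We take for $\mathcal O$ the complement of its zero set and of the three excluded rays.

Finally, let $V$ be one of the resulting potentials, which has an integer period. Let $\vartheta$ be a smooth, even, compactly supported function with $\sum_j\vartheta(x-j)=1$. Choose the pieces uniformly among the finitely many functions $\vartheta(x)V(j\pm x)$. This medium satisfies Assumption~1 and has $V$ as a periodic arrangement. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
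\item Ben Dor, Y., Woillez, E., Kafri, Y., Kardar, M. \& Solon, A. P. (2019) Ramifications of disorder on active particles in one dimension. \emph{Phys. Rev. E}, 100, 052610.
\item Blassel, N. \emph{et al.} (2026) Mathematical analysis and numerical methods for the computation of transport coefficients in molecular dynamics. arXiv:2605.10507.
\item Bolthausen, E. \& Goldsheid, I. (2008) Lingering random walks in random environment on a strip. \emph{Comm. Math. Phys.}, 278, 253--288.
\item Brox, T. (1986) A one-dimensional diffusion process in a Wiener medium. \emph{Ann. Probab.}, 14, 1206--1218.
\item Camrud, E., Durmus, A., Monmarch\'e, P. \& Stoltz, G. (2023) Second order quantitative bounds for unadjusted generalized Hamiltonian Monte Carlo. arXiv:2306.09513.
\item Chen, Y., Cheng, X., Niles-Weed, J. \& Weare, J. (2026) Delocalization of bias in unadjusted Hamiltonian Monte Carlo and underdamped Langevin. arXiv:2607.15208.
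\item Combes, J.-M. \& Thomas, L. (1973) Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.}, 34, 251--270.
\item Durmus, A., Enfroy, A., Moulines, \'E. \& Stoltz, G. (2021) Uniform minorization condition and convergence bounds for discretizations of kinetic Langevin dynamics. arXiv:2107.14542.
\item Gordin, M. I. (1969) The central limit theorem for stationary processes. \emph{Soviet Math. Dokl.}, 10, 1174--1176.
\item Hairer, M. \& Mattingly, J. C. (2011) Yet another look at Harris' ergodic theorem for Markov chains. \emph{Progr. Probab.}, 63, 109--117.
\item Kafri, Y., Lubensky, D. K. \& Nelson, D. R. (2004) Dynamics of molecular motors and polymer translocation with sequence heterogeneity. \emph{Biophys. J.}, 86, 3373--3391.
\item Kesten, H. (1986) The limit distribution of Sinai's random walk in random environment. \emph{Physica A}, 138, 299--309.
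\item Kim, J. \& Pollard, D. (1990) Cube root asymptotics. \emph{Ann. Statist.}, 18, 191--219.
\item Leimkuhler, B., Matthews, C. \& Stoltz, G. (2016) The computation of averages from equilibrium and nonequilibrium Langevin molecular dynamics. \emph{IMA J. Numer. Anal.}, 36, 13--79. arXiv:1308.5814.
\item Neveu, J. \& Pitman, J. (1989) Renewal property of the extrema and tree property of the excursion of a one-dimensional Brownian motion. \emph{Lecture Notes in Math.}, 1372, 239--247.
\item Nummelin, E. (1978) A splitting technique for Harris recurrent Markov chains. \emph{Z. Wahrsch. Verw. Gebiete}, 43, 309--318.
\item Papanicolaou, G. \& Varadhan, S. R. S. (1985) Ornstein--Uhlenbeck process in a random potential. \emph{Comm. Pure Appl. Math.}, 38, 819--834.
\item Seignourel, P. (2000) Discrete schemes for processes in random media. \emph{Probab. Theory Related Fields}, 118, 293--322.
\item Sinai, Ya. G. (1982) The limiting behavior of a one-dimensional random walk in a random medium. \emph{Theory Probab. Appl.}, 27, 256--268.
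\item Sivak, D. A., Chodera, J. D. \& Crooks, G. E. (2013) Using nonequilibrium fluctuation theorems to understand and correct errors in equilibrium and nonequilibrium simulations of discrete Langevin dynamics. \emph{Phys. Rev. X}, 3, 011007.
\item Talay, D. \& Tubaro, L. (1990) Expansion of the global error for numerical schemes solving stochastic differential equations. \emph{Stochastic Anal. Appl.}, 8, 483--509.
\end{list}

\end{document}
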